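# Biwhitening Minimizes Every Ratio of Noise Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biwhitening rescales the rows and columns of a data matrix until all of them have the same average noise variance. The noise spectrum then follows the Marchenko–Pastur (MP) law. We ask whether some other scaling could make this spectrum flatter, at least over part of its range, and show that none can. For the singular value distribution given by the Dyson equation, with any variance profile and any correlations between the entries, the ratio of a larger quantile to a smaller one is at least its MP value. Equality for a single pair of positive quantiles forces the noise to be biwhitened. More precisely, the excess is at least quadratic in the imbalance of the rows and columns. For finite matrices with independent entries, the inequality holds up to vanishing errors simultaneously over all bounded diagonal scalings, including those computed from the data. As an application, we show that a rank threshold calibrated by the median singular value can err in only one direction: an imbalance $\delta$ leaves a fraction of order at least $\delta^3$ of the noise spectrum above it. Both exponents are optimal.

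## 1 Introduction

The number of components retained in Principal Component Analysis (PCA) is often chosen by looking for the place where the sorted singular values level off. This works best when the singular values of the noise are close to one another. Consider the model

$$Y=X+\mathcal E\in\mathbb R^{m\times n},\qquad \gamma=m/n\le 1,\tag{1}$$

where $X$ has rank $r$ and $\mathcal E$ is centered noise. Replacing $Y$ by $D(\mathbf u)YD(\mathbf v)$, where $D(\mathbf u)$ and $D(\mathbf v)$ are positive diagonal matrices, preserves $r$ but changes the noise spectrum. We study how flat this spectrum can be made.

### 1.1 Homoskedastic noise

When the entries of $\mathcal E$ are i.i.d. with unit variance, the singular values of $n^{-1/2}\mathcal E$ asymptotically follow the MP law [1], with density

$$f_0(x)=\frac{\sqrt{\big((1+\sqrt\gamma)^2-x^2\big)\big(x^2-(1-\sqrt\gamma)^2\big)}}{\pi\gamma x},\qquad |x-1|<\sqrt\gamma .\tag{2}$$

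Let $q_0(\alpha)$ be the point of $[1-\sqrt\gamma,1+\sqrt\gamma]$ with mass $\alpha$ to its right, so that $q_0$ is the scree plot of white noise. We also write $\rho_0(\alpha)=q_0(\alpha)f_0(q_0(\alpha))$. It follows from (2) that

$$-\frac{d}{d\alpha}\log q_0(\alpha)=\frac1{\rho_0(\alpha)}\ge\frac{\pi\sqrt\gamma}{2},\qquad 1-\frac{q_0(\alpha)}{q_0(0)}\asymp\alpha^{2/3},\tag{3}$$

where the second relation is uniform for $\gamma$ bounded away from zero.

### 1.2 Heteroskedastic noise and biwhitening

For unequal variances, the MP law is replaced by the solution of a Dyson equation [2, 3], which generally has no closed form and may have several bands. Landa, Zhang and Kluger [4] proposed to choose the scaling so that the scaled noise satisfies

$$\mathbb E[n^{-1}\mathcal E\mathcal E^T]=I_m,\qquad \mathbb E[m^{-1}\mathcal E^T\mathcal E]=I_n .\tag{4}$$

They called this *biwhitening*, and proved that it restores the MP law and its upper edge. Later work estimates the scaling without a mean–variance relation [5, 6] and analyzes the stability of random scaling factors [7]. It is also known that such normalizations amplify generic signals relative to the noise level [6, 8]. These results do not compare the shape of the biwhitened spectrum with the shapes that other scalings produce.

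Comparisons are available for particular functionals. For independent entries with a given average variance, the moments of the spectrum are smallest in the MP case, by Sidorenko's inequality for trees [9]. Hoory's bound for universal covers [10] is an analogous statement about the upper edge. For square matrices, Mai and Speicher [11] expressed the geometric mean of the singular values through the capacity of the covariance. In the self-adjoint setting, Nica, Shlyakhtenko and Speicher [12] showed that the entire law is semicircular exactly when the analogue of (4) holds. We are not aware of an earlier comparison between arbitrary quantiles for a general variance profile.

### 1.3 Our approach and contributions

Let $q$ be the scree plot associated with an arbitrary noise covariance. Our main result is that

$$\frac{q(\alpha)}{q(\beta)}\ \ge\ \frac{q_0(\alpha)}{q_0(\beta)}\qquad\text{whenever }\alpha<\beta\text{ and }q(\beta)>0,$$

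and that every one of these inequalities is strict unless (4) holds up to a scalar. Thus no part of the spectrum can be compressed beyond its MP shape, even at the expense of another part. For square matrices, for instance, the upper edge is always at least $2.47$ times the median.

The proof does not solve the Dyson equation. At a given point of the spectrum, we express both the density and the mass to the right of that point through the phases of the resolvent. The comparison then becomes an inequality for a weighted array of real numbers, in which the covariance no longer appears.

Section 2 states and derives the main theorem. Section 3 transfers it to finite matrices and applies it to the adaptive procedure of [4]. Section 4 discusses its scope. The remaining proofs are in the appendices.

## 2 Derivation and main results

### 2.1 The spectrum of general noise

Let $\mathcal E$ be centered, not identically zero, and have finite second moments. Its entries may be correlated. Define the completely positive maps

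$$\mathcal S(T)=n^{-1}\mathbb E[\mathcal E T\mathcal E^T],\qquad \mathcal S^*(T)=n^{-1}\mathbb E[\mathcal E^T T\mathcal E],$$

on complex $n\times n$ and $m\times m$ matrices, respectively, and let $\nu^2=\max\{\|\mathcal S(I)\|,\|\mathcal S^*(I)\|\}$. For $\operatorname{Im}z>0$, the Dyson equation

$$G^{-1}=zI-\mathcal S(H),\qquad H^{-1}=zI-\mathcal S^*(G)\tag{5}$$

has a unique solution with negative definite imaginary parts [13]. We use the following standard facts [13, 14, 15]. The solution is the Cauchy transform of a matrix-valued probability measure whose moments are polynomials in $\mathcal S$ and $\mathcal S^*$. Moreover,

$$\operatorname{tr}G(z)=m\int\frac{z\,d\mu(x)}{z^2-x^2},\qquad \operatorname{tr}H(z)=\operatorname{tr}G(z)+\frac{n-m}{z},\tag{6}$$

for a probability measure $\mu$ on $[0,2\nu]$ with $\int x^2d\mu=m^{-1}\operatorname{tr}\mathcal S(I)$.

The measure $\mu$ is the deterministic approximation of the singular value distribution of $n^{-1/2}\mathcal E$. It applies to independent entries (see Section 3), and to correlated Gaussian entries whose covariance matrix has norm $o(n\nu^2)$ [15, Corollary 2.9]. We write

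$$N(x)=\mu((x,\infty)),\qquad q(\alpha)=\inf\{x\ge0:\ N(x)\le\alpha\},$$

so that $q(0)$ is the upper edge. We measure the departure from (4) by the *imbalance* $\delta\in[0,\sqrt2]$, defined by

$$\delta^2=\frac1{n\nu^4}\left(\Big\|\mathcal S(I)-\frac{\operatorname{tr}\mathcal S(I)}mI\Big\|_F^2+\Big\|\mathcal S^*(I)-\frac{\operatorname{tr}\mathcal S^*(I)}nI\Big\|_F^2\right).\tag{7}$$

For independent entries, $\delta$ is a normalized standard deviation of the average variances of the rows and columns. It vanishes exactly when a multiple of $\mathcal E$ satisfies (4). In that case (5) has a scalar solution, and $q$ is a multiple of $q_0$.

### 2.2 Extremality of the MP law

**Theorem 1** (All quantile ratios). *There is a universal continuous function $K:(0,1)\times(0,1]\to(0,1]$ such that for all $m\le n$, every noise covariance, and all $0\le\alpha<\beta<1$,*

$$\frac{q(\alpha)}{q_0(\alpha)}\ \ge\ \exp\left(\delta^2\int_\alpha^\beta K(t,\gamma)\,dt\right)\frac{q(\beta)}{q_0(\beta)} .\tag{8}$$

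*In particular, if $q(\beta)>0$ then $q(\alpha)/q(\beta)\ge q_0(\alpha)/q_0(\beta)$, with equality if and only if a multiple of $\mathcal E$ satisfies (4).*

The theorem requires no upper or lower bounds on the variances. In the terminology of [16], it says that the MP law is the least element in the star order among all the measures $\mu$. Several other comparisons follow.

**Corollary 2.** *For every noise covariance, the following hold.*

1. *For every $t>0$, the function $q-tq_0$ changes sign at most once, from positive to negative.*
2. *For all $0<y<x$, we have $\mu((y,x])\le\frac{2}{\pi\sqrt\gamma}\log(x/y)$, and the constant is optimal.*
3. *If the average variance of the entries is $1$, then $\int_0^\alpha q^2\ge\int_0^\alpha q_0^2$ for all $\alpha$. Moreover, $\int\psi(x^2)\,d\mu\ge\int\psi(x^2)f_0(x)\,dx$ for every continuous convex $\psi$.*

*Proof.* By (8), $q/q_0$ is nonincreasing, which gives part 1.

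For part 2, take $N(x)\le\alpha<\beta<N(y)$. Then $q(\alpha)\le x$ and $q(\beta)>y$, so (8) and (3) give $\log(x/y)\ge(\beta-\alpha)\pi\sqrt\gamma/2$. White noise attains the constant on shrinking intervals around $\sqrt{1+\gamma}$.

In part 3, both $q^2$ and $q_0^2$ integrate to $1$, so the first claim follows from part 1. The second follows from the first by the Hardy–Littlewood–Pólya theorem. ∎

Part 3 says that any leading group of principal components of pure noise explains the smallest possible proportion of the variance when the noise is biwhitened.

### 2.3 Derivation from the phases of the resolvent

We call $\mathcal S$ *strictly positive* if both $\mathcal S$ and $\mathcal S^*$ map nonzero positive semidefinite matrices to positive definite ones. White noise has this property. Taking $\operatorname{arccot}$ with values in $(0,\pi)$, define

$$g(a)=(1+a^2)\operatorname{arccot}a-a .$$

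**Lemma 3** (Phase representation). *The restriction of $\mu$ to $(0,\infty)$ has a locally bounded density $f$. If $\mathcal S$ is strictly positive, then for almost every $x>0$ with $f(x)>0$ there are real numbers $a_i,b_j$ and weights $w_{ij}\ge0$ such that, for all $i\in[m]$ and $j\in[n]$,*

$$\sum_jw_{ij}=\frac1{1+a_i^2},\qquad\sum_iw_{ij}=\frac1{1+b_j^2},\tag{9}$$

$$\sum_jw_{ij}(a_i+b_j)>0,\qquad\sum_iw_{ij}(a_i+b_j)>0,\tag{10}$$

*and*

$$\pi mN(x)=\sum_{i,j}w_{ij}\big(g(a_i)+g(b_j)\big),\qquad \pi m\,xf(x)=2\sum_{i,j}w_{ij}(a_i+b_j).\tag{11}$$

The proof is in Appendix A. For independent entries, $G$ is diagonal and $a_i=-\operatorname{Re}G_{ii}/\operatorname{Im}G_{ii}$. For correlated entries we use the balanced polar decomposition of Ajanki, Erdős and Krüger [17]. The first identity in (11) comes from a log-determinant formula of the kind used in [18], and is related to the band mass formula of [14].

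For white noise at $x=q_0(\alpha)$ with $0<\alpha<1$, the solution of (5) is scalar. Relations (9)–(11) then hold with all $a_i$ equal to $a_0$ and all $b_j$ equal to $b_0$, where

$$a_0=\frac{q_0(\alpha)^2-1+\gamma}{\pi\gamma\rho_0(\alpha)},\qquad b_0=\frac{q_0(\alpha)^2+1-\gamma}{\pi\gamma\rho_0(\alpha)}.\tag{12}$$

We measure the distance of a general array from a reference point $(a_0,b_0)$ by

$$V=\sum_{i,j}w_{ij}\big[(a_i-a_0)^2+(b_j-b_0)^2\big].$$

**Lemma 4** (A supporting inequality). *Whenever $a_0+b_0>0$, there are numbers $\lambda,p,p'$ and $\kappa>0$, continuous in $(a_0,b_0)$, such that*

$$\Lambda(a,b)=\lambda\big(g(a)+g(b)\big)+p(1+a^2)+p'(1+b^2)-2(a+b)$$

*vanishes at $(a_0,b_0)$, and $\sum_{i,j}w_{ij}\Lambda(a_i,b_j)\ge\kappa V$ for every array with nonnegative weights that satisfies (10).*

The proof is in Appendix B. The function $\Lambda$ can be unbounded below, so this is not a pointwise inequality. The constraints (10) ensure that its negative values are compensated.

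**Lemma 5** (Phases control the imbalance). *For the array constructed in Lemma 3 and the reference point (12), we have $n\delta^2\le CV$. The constant depends only on $(\alpha,\gamma)$, and is bounded on compact subsets of $(0,1)\times(0,1]$.*

The proof is in Appendix C.

*Proof of Theorem 1.* Suppose first that $\mathcal S$ is strictly positive. Take $x$ as in Lemma 3 with $t=N(x)\in(0,1)$, and use the reference point (12) at level $t$. By (9) and (11),

$$\sum_{i,j}w_{ij}\Lambda(a_i,b_j)=\lambda\pi mt+pm+p'n-\pi m\,xf(x).$$

For white noise at $q_0(t)$, the same identity reads $0=\lambda\pi mt+pm+p'n-\pi m\rho_0(t)$. Subtracting the two and applying Lemmas 4 and 5 gives

$$\pi m\big(\rho_0(t)-xf(x)\big)\ge\kappa V\ge\kappa C^{-1}n\delta^2 .$$

The constants are locally uniform in $(t,\gamma)$. Hence there is a continuous $K$ with values in $(0,1]$ such that

$$\frac1x\ge f(x)\left[\frac1{\rho_0(N(x))}+\delta^2K(N(x),\gamma)\right]$$

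for almost every $x$ with $0<N(x)<1$. Since $N$ is locally Lipschitz with $N'=-f$, integration yields

$$\log\frac xy\ \ge\ \int_{N(x)}^{N(y)}\left[\frac1{\rho_0(t)}+\delta^2K(t,\gamma)\right]dt,\qquad 0<y<x.\tag{13}$$

For a general covariance, add independent white noise of variance $\varepsilon$, which makes $\mathcal S$ strictly positive. As $\varepsilon\to0$, the imbalance and the moments converge, so the measures converge weakly. Since $\mu$ has no atoms in $(0,\infty)$, the values $N(x)$ and $N(y)$ converge too. Thus (13) holds in general, by Fatou's lemma.

If $q(\beta)=0$, then (8) is trivial. Otherwise, continuity gives $N(q(\alpha))=\alpha$ and $N(q(\beta))=\beta$, and (8) follows from (13) and (3). The inequality between the ratios is strict when $\delta>0$, and it is an equality when $\delta=0$. ∎

## 3 Finite matrices and practical considerations

In this section $\gamma\ge\gamma_0>0$. The constants $c,C$ may depend on $\gamma_0$ and on the stated moment bounds.

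### 3.1 Scalings chosen from the data

A scaling computed from $Y$ could in principle exploit the particular realization of the noise. The next theorem rules this out to leading order. Normalize the scaling so that $\|\mathbf u\|_\infty,\|\mathbf v\|_\infty\le1$, and let $s_1\ge\dots\ge s_m$ be the singular values of $n^{-1/2}D(\mathbf u)YD(\mathbf v)$. Let $\delta(\mathbf u,\mathbf v)$ be the imbalance of independent noise with variances $u_i^2v_j^2\operatorname{Var}[\mathcal E_{ij}]$.

**Theorem 6** (Uniformity over scalings). *Suppose that the entries of $\mathcal E$ are independent, with variances at most $1$ and uniformly bounded fourth moments. Set $\eta=n^{-1/20}$ and $\varepsilon=r/m+C\eta$. With probability at least $1-Cn^{-3/10}$,*

$$\frac{s_k+2\eta}{q_0(\alpha)}\ \ge\ \exp\left(\delta(\mathbf u,\mathbf v)^2\int_\alpha^\beta K(t,\gamma)\,dt\right)\frac{s_\ell-2\eta}{q_0(\beta)}\tag{14}$$

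*simultaneously for all $\mathbf u\in(0,1]^m$, $\mathbf v\in(0,1]^n$, all $X$ of rank $r$, and all $k,\ell\in[m]$ with $\alpha:=k/m+\varepsilon<\beta:=\ell/m-\varepsilon$.*

The proof is in Appendix D. It leads to the following answer to our question, in which $\sigma_k$ denotes the $k$th largest singular value.

**Corollary 7** (Optimality of biwhitening). *Suppose in addition that the variances are bounded away from zero, that the moments of each order are uniformly bounded, and that $m/n\to\gamma\in(0,1)$. If $k/m\to\alpha$ and $\ell/m\to\beta$ with $0\le\alpha<\beta\le1$, then*

$$\min_{n^{-1/50}\le u_i,\,v_j\le1}\ \frac{\sigma_k\big(D(\mathbf u)\mathcal ED(\mathbf v)\big)}{\sigma_\ell\big(D(\mathbf u)\mathcal ED(\mathbf v)\big)}\ \overset{p}{\longrightarrow}\ \frac{q_0(\alpha)}{q_0(\beta)} .$$

*The biwhitening scaling attains this limit for all such $k$ and $\ell$.*

*Proof.* By [4], the entries of each biwhitening vector have bounded ratios, so after normalization these vectors are admissible. The biwhitened noise obeys the MP law [4], and it has no outliers on either side of the support when $\gamma<1$ [3]. It therefore attains the limit.

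It also follows that $\sigma_m(\mathcal E)\ge c\sqrt n$ with probability tending to one. With $X=0$, every admissible scaling then has $s_k\ge s_\ell\ge cn^{-1/25}$, which is much larger than $\eta$. The matching lower bound follows from (14). ∎

Taking $k=1$ and $\ell=m$ shows that the best condition number over these two-sided diagonal preconditioners tends to $(1+\sqrt\gamma)/(1-\sqrt\gamma)$.

### 3.2 Calibration by the median

The adaptive procedure of [4] selects a scaling, estimates the noise level by matching the median of the spectrum to the MP median as in [19], and thresholds at the resulting MP edge. In terms of $\mu$, this threshold is

$$\tau=q(1/2)\,\frac{q_0(0)}{q_0(1/2)} .$$

One might expect an imperfect scaling to make $\tau$ too large in some cases and too small in others. In fact it is always too small.

**Proposition 8.** *If $q(1/2)>0$, then $\tau\le e^{-c\delta^2}q(0)$ and $N(\tau)\ge c\delta^3$. Neither exponent of $\delta$ can be lowered, and neither can the exponent of $\delta$ in (8).*

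For data, let $s_{\rm med}=s_{\lceil m/2\rceil}$, and let $\hat r$ be the number of $s_k$ that exceed $s_{\rm med}\,q_0(0)/q_0(1/2)$.

**Theorem 9** (A small estimated rank certifies biwhitening). *On the event of Theorem 6, every scaling with $s_{\rm med}\ge n^{-1/40}$ satisfies*

$$\delta(\mathbf u,\mathbf v)^3\le C\left(\frac{\hat r+r}{m}+n^{-1/30}\right).$$

Both results are proved in Appendix E. Suppose that the true rank is $o(m)$ and the procedure returns $\hat r=o(m)$. Then the imbalance tends to zero, however the scaling was obtained and whether or not the assumed mean–variance relation is correct. Conversely, an imbalance bounded away from zero produces a number of false components proportional to $m$.

## 4 Discussion

Biwhitening was introduced to make the noise spectrum known. Theorem 1 shows that it also makes this spectrum as flat as possible, and that it is the only normalization that does so. The theorem allows correlations, so the same conclusion holds for transformations $L\mathcal ER$ with general invertible matrices: whenever $L$ and $R$ can be chosen to achieve (4), they minimize every quantile ratio of $\mu$.

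Partial normalization need not help. Consider a variance profile with two flat diagonal blocks, one of which has $\varepsilon m$ rows, $\varepsilon^2n$ columns and a very small variance. The ratio $q(0)/q(1/2)$ stays bounded as $\varepsilon\to0$. After the rows alone are normalized, this block spreads a squared Frobenius norm of $\varepsilon m$ over at most $\varepsilon^2n$ singular values. Hence $q(0)^2\ge\gamma/\varepsilon$, while the median stays bounded. Theorem 1 therefore cannot be obtained by comparing successive row and column normalizations.

Our results have three limitations. First, they concern the noise, and another scaling may be better for detecting a particular signal. Second, $\delta$ is a mean-square quantity, so a small imbalance does not exclude a few atypical rows and the outliers they create. Third, Theorem 6 has an additive error, which we have not optimized and which accounts for the restricted range of scalings in Corollary 7.

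## Appendix A. Proof of Lemma 3

For $\operatorname{Im}z>0$, set $P=-\operatorname{Im}G\succ0$ and $Q=-\operatorname{Im}H\succ0$. Write

$$G=P^{1/2}(A-\mathrm iI)P^{1/2},\qquad H=Q^{1/2}(B-\mathrm iI)Q^{1/2},$$

with $A$ and $B$ Hermitian. Let $(a_i,\xi_i)$ and $(b_j,\chi_j)$ be their eigenvalues and orthonormal eigenvectors. Define

$$\mathcal W(T)=P^{1/2}\mathcal S(Q^{1/2}TQ^{1/2})P^{1/2},\qquad w_{ij}=\xi_i^*\,\mathcal W(\chi_j\chi_j^*)\,\xi_i\ge0 .$$

Multiplying the first equation in (5) by $P^{1/2}$ on both sides gives $(A-\mathrm iI)^{-1}=zP-\mathcal W(B-\mathrm iI)$. Its imaginary and real parts are

$$(I+A^2)^{-1}=(\operatorname{Im}z)P+\mathcal W(I),\qquad(\operatorname{Re}z)P=A(I+A^2)^{-1}+\mathcal W(B).\tag{15}$$

The second equation in (5) gives the same relations with rows and columns exchanged, and with the same weights.

**Absolute continuity.** By (15), we have $\sum_jw_{ij}(1+a_i^2)\le1$ and $\sum_iw_{ij}(1+b_j^2)\le1$. Also,

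$$z\operatorname{tr}G-m=\operatorname{tr}G\mathcal S(H)=\sum_{i,j}w_{ij}(a_i-\mathrm i)(b_j-\mathrm i).\tag{16}$$

By the Cauchy–Schwarz inequality, the right side has modulus at most $\sqrt{mn}$. Thus $\operatorname{tr}G$ is bounded outside any neighborhood of $z=0$, and Stieltjes inversion gives a locally bounded density on $(0,\infty)$.

**A logarithmic identity.** We claim that

$$m\int\big[\log(z-s)+\log(z+s)\big]d\mu(s)+(n-m)\log z=-\log\det G-\log\det H+\operatorname{tr}G\mathcal S(H).\tag{17}$$

The scalar logarithms are principal. For the determinants we take the continuous branch with $\operatorname{Im}\log\det G=-\sum_i\operatorname{arccot}a_i$, and likewise for $H$.

By (5), the derivative of the right side is $-z(\operatorname{tr}G+\operatorname{tr}H)'+2(\operatorname{tr}G\mathcal S(H))'$. Since $2\operatorname{tr}G\mathcal S(H)=z(\operatorname{tr}G+\operatorname{tr}H)-m-n$, this equals $\operatorname{tr}G+\operatorname{tr}H$. By (6), the left side has the same derivative. Both sides equal $(m+n)\log z+o(1)$ as $z\to\mathrm i\infty$, which proves (17).

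**Boundary values.** For almost every $x>0$, the matrices $G(x+\mathrm iy)$ and $H(x+\mathrm iy)$ have finite limits as $y\downarrow0$, with

$$\operatorname{tr}P=\operatorname{tr}Q=\pi mf(x)/2 .$$

The limits satisfy $G(xI-\mathcal S(H))=I$, so $G$ is invertible and $P=G\mathcal S(Q)G^*$. If $f(x)>0$ and $\mathcal S$ is strictly positive, it follows that $P\succ0$. Similarly, $Q\succ0$. Hence $A$, $B$ and $\mathcal W$ have limits, and (15) and (16) hold at $z=x$.

The diagonal entries of (15) in the basis $(\xi_i)$ give the first half of (9), together with

$$\sum_jw_{ij}(a_i+b_j)=x\,\xi_i^*P\xi_i>0 .$$

The column relations follow in the same way. Summing the last display over $i$ proves the second identity in (11).

Finally, let $z\to x$ in the imaginary part of (17). Using (16), we obtain

$$\pi mN(x)=\sum_i\operatorname{arccot}a_i+\sum_j\operatorname{arccot}b_j-\sum_{i,j}w_{ij}(a_i+b_j).$$

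By (9), this is the first identity in (11). ∎

## Appendix B. Proof of Lemma 4

Let $\theta_0=\operatorname{arccot}a_0$, $\varphi_0=\operatorname{arccot}b_0$ and $\omega=\pi-\theta_0-\varphi_0$. Since $a_0+b_0>0$, we have $\omega\in(0,\pi)$. Set

$$\lambda=a_0b_0-1=-(a_0+b_0)\cot\omega,\qquad p=b_0-\lambda\theta_0,\qquad p'=a_0-\lambda\varphi_0 .$$

For $\theta\in(0,\pi)$, we have $\theta\cot\theta<1$ and $g(\cot\theta)=(\theta-\sin\theta\cos\theta)/\sin^2\theta>0$. Therefore

$$p=(a_0+b_0)(1-a_0\theta_0)+g(a_0)>0,$$

and similarly $p'>0$. We may thus take

$$\kappa=\frac12\min\left\{p,\ p',\ \frac{(a_0+b_0)\min\{1,\,1-\omega\cot\omega\}}{2+a_0^2+b_0^2}\right\}>0 .$$

Define

$$\Phi(a)=\lambda g(a)+p(1+a^2)-2a+a_0-b_0-\kappa(a-a_0)^2,$$

$$\Psi(b)=\lambda g(b)+p'(1+b^2)-2b+b_0-a_0-\kappa(b-b_0)^2 .$$

The desired inequality is $\sum_{i,j}w_{ij}\big(\Phi(a_i)+\Psi(b_j)\big)\ge0$.

**The shape of $\Phi$ and $\Psi$.** We have

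$$g'(a)=2a\operatorname{arccot}a-2,\qquad g''(a)=2\operatorname{arccot}a-\frac{2a}{1+a^2},\qquad g'''(a)=-\frac4{(1+a^2)^2}.$$

Substitution gives

$$\Phi(a_0)=\Phi'(a_0)=0,\qquad\Phi''(a_0)=\frac{2(a_0+b_0)}{1+a_0^2}-2\kappa>0,\qquad\Phi''(+\infty)=2p-2\kappa>0 .$$

Since $\Phi''$ is monotone, there is $a_*\in[-\infty,a_0)$ such that $\Phi$ is concave to the left of $a_*$, and convex and nonnegative to its right. The same statements hold for $\Psi$ at $b_0$. In particular, $\Lambda(a_0,b_0)=0$.

**The line $a+b=0$.** We have $g(a)+g(-a)=\pi(1+a^2)$ and $\lambda\pi+p+p'=(a_0+b_0)(1-\omega\cot\omega)$. Using $(a-t)^2\le(1+a^2)(1+t^2)$ with $t=a_0$ and $t=-b_0$, we get

$$\Phi(a)+\Psi(-a)\ge(1+a^2)\big[(a_0+b_0)(1-\omega\cot\omega)-\kappa(2+a_0^2+b_0^2)\big]\ge0 .\tag{18}$$

Taking $a=-b_0$ shows that $\Phi(-b_0)\ge0$. If $a_*>-b_0$, then $\Phi$ is concave on $[-b_0,a_*]$ and nonnegative at both endpoints. In either case, therefore,

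$$\Phi\ge0\quad\text{on }[-b_0,\infty).\tag{19}$$

**Using the constraints.** Write $\Phi=\Phi_++\Phi_-$ with $\Phi_+=\Phi\cdot\mathbf 1_{[a_0,\infty)}$, and split $\Psi$ at $b_0$ in the same way. The functions $\Phi_+$ and $\Psi_+$ are convex and nondecreasing on $\mathbb R$. Moreover,

$$\Phi_-(a)+\Psi_+(-a)\ge0\qquad\text{for all }a .$$

Indeed, this is (18) for $a\le-b_0$, it is (19) for $-b_0\le a\le a_0$, and both terms vanish for $a\ge a_0$.

Fix a row $i$. By (10), the mean of the $b_j$ with weights $w_{ij}$ is at least $-a_i$. Jensen's inequality and monotonicity then give

$$\sum_jw_{ij}\big[\Phi_-(a_i)+\Psi_+(b_j)\big]\ge\big[\Phi_-(a_i)+\Psi_+(-a_i)\big]\sum_jw_{ij}\ge0 .$$

By symmetry, $\sum_iw_{ij}[\Psi_-(b_j)+\Phi_+(a_i)]\ge0$ for every column $j$. Adding all the row and column inequalities completes the proof. ∎

## Appendix C. Proof of Lemma 5

All constants below depend only on $(a_0,b_0)$ and are locally bounded on $\{a_0+b_0>0\}$. Keep the notation of Appendices A and B, at $z=x$. Let $\Theta=\operatorname{arccot}A$ have eigenvalues $\theta_i$, and put $\Sigma=\sin\Theta=(I+A^2)^{-1/2}$.

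**The phases are nearly constant.** By (9),

$$V\ge\sum_i\frac{(a_i-a_0)^2}{1+a_i^2}=\sum_i\frac{\sin^2(\theta_i-\theta_0)}{\sin^2\theta_0}.$$

Since $|\theta_i-\theta_0|\le\max\{\theta_0,\pi-\theta_0\}<\pi$, it follows that

$$\|\Theta-\theta_0I\|_F\le C\sqrt V.\tag{20}$$

**The resolvent is nearly scalar.** Set $R=P^{1/2}\Sigma^{-1/2}$, so that $G=Re^{-\mathrm i\Theta}R^*$. Let $M=xR^*R$ and $Z=\mathcal W(B-b_0I)$. By (15), we have $\mathcal W(I)=\Sigma^2$ and

$$M=\cos\Theta+b_0\sin\Theta+\Sigma^{-1/2}Z\Sigma^{-1/2}.$$

The Schwarz inequality for completely positive maps gives $Z\Sigma^{-2}Z\preceq\mathcal W((B-b_0I)^2)$. Since $Z$ is Hermitian, in the basis $(\xi_i)$ we find

$$\|\Sigma^{-1/2}Z\Sigma^{-1/2}\|_F^2=\sum_{i,k}\frac{|Z_{ik}|^2}{\sin\theta_i\sin\theta_k}\le\sum_{i,k}\frac{|Z_{ik}|^2}{\sin^2\theta_k}\le\sum_{i,j}w_{ij}(b_j-b_0)^2\le V .$$

Together with (20), this yields $\|M-h_0I\|_F\le C\sqrt V$, where $h_0=(a_0+b_0)\sin\theta_0>0$.

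Put $\zeta=h_0e^{-\mathrm i\theta_0}$ and $T=e^{-\mathrm i\Theta}-e^{-\mathrm i\theta_0}I$. Then

$$U:=xG-\zeta I=e^{-\mathrm i\theta_0}(xRR^*-h_0I)+xRTR^* .$$

The matrix $xRR^*$ is unitarily equivalent to $M$, and

$$\|xRTR^*\|_F^2=\operatorname{tr}(MTMT^*)\le\big(2\|M-h_0I\|_F+h_0\|T\|_F\big)^2\le CV .$$

Hence $\|U\|_F\le C\sqrt V$. In the same way, $xH=\zeta'I+U'$ with $|\zeta'|=(a_0+b_0)\sin\varphi_0>0$ and $\|U'\|_F\le C\sqrt V$.

**The noise is nearly biwhitened.** Equation (5) gives $(xG)\mathcal S(xH)=x^2(xG-I)$, that is,

$$\zeta\zeta'\mathcal S(I)-x^2(\zeta-1)I=x^2U-\zeta'U\mathcal S(I)-\zeta\mathcal S(U')-U\mathcal S(U').\tag{21}$$

We have $x\le2\nu$, and the Schwarz inequality gives

$$\|\mathcal S(U')\|_F^2\le\nu^2\operatorname{tr}\mathcal S(U'^*U')\le\nu^4\|U'\|_F^2 .$$

Let $J$ be the traceless part of $\mathcal S(I)$, so that $\|J\|\le\nu^2$. Multiplying (21) by $J$ and taking the trace, we obtain

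$$|\zeta\zeta'|\,\|J\|_F^2\le C\nu^2\sqrt V\,\|J\|_F+C\nu^4V .$$

Therefore $\|J\|_F^2\le C\nu^4V$. The same bound holds for the traceless part of $\mathcal S^*(I)$, and the lemma follows from (7). ∎

## Appendix D. Proof of Theorem 6

We use two published estimates. Let $\mathcal H$ be a sum of independent centered self-adjoint $d\times d$ matrices, each of norm at most $L$. Suppose that $\|\mathbb E\mathcal H^2\|\le1$, and let $\mathcal H_{\rm G}$ be the Gaussian matrix with the same covariance. By [20, Theorem 2.9] and [15, Corollary 2.9], respectively,

$$\|\mathbb E\phi(\mathcal H)-\mathbb E\phi(\mathcal H_{\rm G})\|\le C(L+L^3\log d)\|\phi\|_{W^{5,1}},$$

$$\Big|d^{-1}\mathbb E\operatorname{tr}\phi(\mathcal H_{\rm G})-\int\phi\,d\mu_{\rm free}\Big|\le C\|\operatorname{Cov}(\mathcal H)\|\,\|\phi\|_{W^{6,1}} .$$

Here $\operatorname{Cov}(\mathcal H)$ is the covariance matrix of the entries, and $\mu_{\rm free}$ is the spectral measure given by the matrix Dyson equation. We may assume that $n$ is large.

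**Truncation.** Truncate each entry of $\mathcal E$ at $n^{1/4}$, recenter it, and add a multiple of an independent random sign to restore its variance. The resulting matrix $\mathcal E'$ has entries bounded by $Cn^{1/4}$, and $\mathbb E\|\mathcal E-\mathcal E'\|_F^2\le Cn^{3/2}$. By Markov's inequality,

$$\|\mathcal E-\mathcal E'\|_F\le n\eta^2\tag{22}$$

with probability at least $1-Cn^{-3/10}$.

**A fixed scaling.** For $s\in\eta\mathbb Z\cap[0,4]$, choose a smooth even function $\phi_s$ with values in $[0,1]$, equal to $1$ on $[-s,s]$ and to $0$ outside $[-s-\eta,s+\eta]$. We may take $\|\phi_s\|_{W^{k,1}}\le C\eta^{1-k}$ for $1\le k\le6$. Define

$$F_s(T)=\frac1m\sum_{k=1}^m\phi_s\big(\sigma_k(T)/\sqrt n\big).$$

Apply the two estimates to the symmetric $(m+n)\times(m+n)$ matrix with zero diagonal blocks and off-diagonal block $n^{-1/2}D(\mathbf u)\mathcal E'D(\mathbf v)$. It has $L\le Cn^{-1/4}$ and $\|\operatorname{Cov}\|\le2/n$. Its Dyson equation is (5) for the scaled variances, so $\mu_{\rm free}$ is determined by (6). With $\mu$, $N$ and $q$ now referring to the scaled noise, we obtain

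$$\Big|\mathbb EF_s\big(D(\mathbf u)\mathcal E'D(\mathbf v)\big)-\int\phi_s\,d\mu\Big|\le C\big(n^{-1/4}\eta^{-4}+n^{-1}\eta^{-5}\big)\le C\eta .$$

The function $\phi_s$ is a difference of two convex functions with Lipschitz constants $C/\eta$. Hence $F_s$ is a difference of two convex functions of $T$ with Lipschitz constants $C/(n\eta)$ in the Frobenius norm. Talagrand's inequality, applied as in [21], bounds the probability of a deviation $\eta$ from the mean by

$$C\exp(-cn^{3/2}\eta^4)=C\exp(-cn^{13/10}).$$

**All scalings.** Take a union bound over $s$ and over the $e^{O(n\log n)}$ pairs $(\mathbf u,\mathbf v)$ in a grid of mesh $1/n$. The Lipschitz bound extends the deviation estimate to all $(\mathbf u,\mathbf v)$. Together with (22), it also allows us to replace $\mathcal E'$ by $\mathcal E$ at a cost of $C\eta$.

Let $\hat N(t)=m^{-1}\#\{k:s_k>t\}$. Adding a matrix of rank $r$ changes this counting function by at most $r/m$. Comparing indicators with the functions $\phi_s$, and using $N(2)=0$, we conclude that for all $t\ge0$,

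$$\hat N(t)\ge N(t+2\eta)-C\eta-\frac rm,\qquad\hat N(t+2\eta)\le N(t)+C\eta+\frac rm .$$

If the constant in $\varepsilon$ is large enough, these inequalities give $s_k\ge q(\alpha)-2\eta$ and $s_\ell\le q(\beta)+2\eta$. Now (14) follows from (8). ∎

## Appendix E. Proofs of Proposition 8 and Theorem 9

### E.1 Proof of Proposition 8

For $\alpha\le1/4$, apply (8) with $\beta=1/2$ and use (3). This gives

$$q(\alpha)\ge e^{c\delta^2}(1-C\alpha^{2/3})\,\tau .$$

Taking $\alpha=0$ proves the first claim. If $\delta>0$ and $\alpha$ is a sufficiently small multiple of $\delta^3$, then $q(\alpha)>\tau$, so $N(\tau)>\alpha$.

For optimality, let $m$ be even and let the entries be independent. Give half of the rows variance $1+t$ and the other half variance $1-t$, with $t$ small. Then $\delta\asymp t$. By the edge formula for sample covariance matrices [22],

$$q(0)^2=\min_{0<y<1/(1+t)}\left\{\frac1y+\frac\gamma2\sum_\pm\frac{1\pm t}{1-(1\pm t)y}\right\}.$$

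Substituting $y=1/(1+\sqrt\gamma)$ gives $q(0)\le(1+Ct^2)q_0(0)$. The ratio $q/q_0$ is nonincreasing, so it is at most $1+Ct^2$ everywhere. For fixed $\beta<1$, it follows that

$$1=\int_0^1q^2\le(1+Ct^2)^2\int_0^\beta q_0^2+\frac{q(\beta)^2}{q_0(\beta)^2}\int_\beta^1q_0^2 .$$

Hence $q(\beta)/q_0(\beta)\ge1-C_\beta t^2$. Each fixed quantile ratio therefore exceeds its MP value by a factor $1+O(\delta^2)$, and $\tau\ge(1-Ct^2)q(0)$.

Finally, if $\alpha<N(\tau)$, then (8) and (3) give

$$1-Ct^2\le\frac{q(\alpha)}{q(0)}\le\frac{q_0(\alpha)}{q_0(0)}\le1-c\alpha^{2/3}.$$

Thus $N(\tau)\le C\delta^3$ in this example. ∎

### E.2 Proof of Theorem 9

Write $\delta=\delta(\mathbf u,\mathbf v)$ and $\hat\tau=s_{\rm med}\,q_0(0)/q_0(1/2)$. Take $k=\hat r+1$ and $\ell=\lceil m/2\rceil$, and define $\alpha,\beta$ as in Theorem 6. If $\alpha>1/8$, the claim follows from $\delta\le\sqrt2$.

Otherwise $\varepsilon\le\alpha\le1/8$ and $|\beta-1/2|\le\varepsilon$. By the definition of $\hat r$, we have $s_k\le\hat\tau$. Using (14), (3) and $s_{\rm med}\ge\sqrt\eta$, we obtain

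$$\hat\tau\ge s_k\ge e^{c\delta^2}\big(1-C\alpha^{2/3}-C\sqrt\eta\big)\hat\tau .$$

It follows that $\delta^2\le C(\alpha^{2/3}+\sqrt\eta)$, and hence $\delta^3\le C(\alpha+\eta^{3/4})$. The claim follows because $\alpha\le(\hat r+r)/m+C\eta$ and $\eta^{3/4}\le n^{-1/30}$. ∎
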